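\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Wh}{\widehat W}

\title{Regret Bounds as Bargaining Power:\\ A Minimax Theorem for Equilibrium Selection by Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning dynamics that select among equilibria can be steered. In the hypothesis-testing dynamics of Yang and Wu, a player obtains her favorite equilibrium by retuning her own rule. We determine what is selected when both players steer. Player $i$ may use any rule whose swap regret on each interval ending at epoch $k$ is at most $c_iR(k)$, where $R$ is sublinear, for example a large multiple of $\sqrt k$. The stage game is an arbitrary finite two-player game, preceded by offers that bind for one epoch. We prove that this contest between learning rules has a value. Let $d$ be the payoff vector under optimal threats, and let $\lambda^*$ be the largest feasible value of $\min_i(U_i-d_i)/c_i$. One uncoupled hypothesis-testing rule guarantees player $i$ the payoff $d_i+c_i\lambda^*$, up to discretization error, against every admissible opponent. In generic games, all approximate equilibria in learning rules therefore yield approximately the same Pareto-optimal outcome, and the rule is an approximate best reply to itself although payoffs are private. When the constants $c_i>0$ are chosen at a linear cost, every pure equilibrium yields Nash's solution with variable threats. With three or more players uniqueness fails, but max-min selection can still be made immune to steering in unanimity games.
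\end{abstract}

\section{Introduction}

Which equilibrium does learning select when the players choose their own learning rules? A dynamics that favors one equilibrium over another gives every player a reason to adjust her part of it, and its prediction is credible only if it survives these adjustments. This paper answers the question for two-player games in which the learners can make offers to each other. The answer is a max-min criterion whose weights are the players' regret bounds.

Several learning rules are known to select among equilibria. \citet{FY} show that players who test and revise hypotheses about each other spend most of their time near equilibrium. Payoff-dependent experimentation selects welfare-maximizing pure equilibria \citep{PY} and efficient equilibria of two-player repeated games \citep{Jindani}. Our starting point is the dynamics of \citet{YW}, which selects the approximate equilibria of a finite game that maximize $\min_i f_i(U_i)$. The function $f_i$ governs how readily player $i$ explores. \citet{WW} extend this result to Markov games and apply it to algorithmic collusion.

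These results take the rules as given. Yang and Wu observe that a player who lowers $f_i$ far enough obtains her favorite equilibrium. Every player has this option, and their analysis does not say what happens when all of them use it. Work on the incentives to adopt a learning rule is largely negative. Rules that are in equilibrium with one another need not exist when payoffs are private \citep{BT}, and uncoupled rules that converge to equilibrium in all games invite strategic teaching \citep{Schipper}. An optimizer can generically obtain her Stackelberg value against a no-regret learner \citep{DSS}, which raises the question of what the learner should commit to \citep{ACS}. \citet{BSV} show that every correlated equilibrium is the limit of some pair of no-swap-regret rules. Under a mild condition, such a pair withstands arbitrary deviations only if it gives both players their Stackelberg values. In these results the deviator is unconstrained and may ignore the evidence forever.

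We require a player who steers to remain a learner. She may use any rule, including one tailored to the opponent's payoffs and rule, provided that her swap regret never exceeds $c_iR(k)$. In each epoch the players exchange offers, and they play the underlying game if all offers are refused. Every individually rational offer is an equilibrium outcome of this stage game, so the absence of regret does not by itself select anything.

Our main result is that each player can \emph{guarantee} a payoff $V_i$ against all learners, where no feasible outcome gives both players more than $(V_1,V_2)$ (Theorem~\ref{thm:main}). This has two consequences (Corollary~\ref{cor:selection}). First, every equilibrium in learning rules approximately maximizes $\min_i f_i(U_i)$, as in \citet{YW}, but the transformations are now determined:
\[
f_i(U_i)=\frac{U_i-d_i}{c_i}.
\]
Here $d$ is the payoff at a saddle point of the zero-sum game $u_1/c_1-u_2/c_2$. The order and number of offers are irrelevant. Second, the guarantee is attained by an uncoupled hypothesis-testing rule. In generic games this rule is nearly efficient in self-play and is nearly a best reply to itself among all learners.

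The intuition is a war of attrition in regret. Suppose that a player insists on slightly less than $V_i$ and answers each refusal with her optimal threat. Both players accumulate regret, but the threat makes the opponent use up his allowance faster, so he must give way first. The difficulty is that insisting is not a no-regret policy. The opponent can force her to do something else by rewarding it, and he might meanwhile earn back his regret and resume the fight. We prevent this by running a standard no-swap-regret rule in an auxiliary game that credits holding out with a fixed aspiration payoff. She then yields only when yielding pays at least her aspiration on average, and Pareto optimality implies that he earns essentially nothing back.

We also let the players choose $c_1,c_2$ at a linear cost. Every pure equilibrium of that game yields the variable-threat solution of \citet{Nash}, which involves no interpersonal comparison of utility (Theorem~\ref{thm:nash}). Two further results mark the scope of the main theorem. Without offers, efficient guarantees need not exist (Proposition~\ref{prop:plain}). With three or more players there is no unique prediction, although max-min selection can be made an exact equilibrium in uncoupled rules in unanimity games (Theorem~\ref{thm:many}).

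The solution concept is classical. It is the arbitration scheme of \citet{Raiffa}, or the proportional solution of \citet{Kalai} with Nash's optimal threats. Deciding a dispute by comparing losses from conflict goes back to Zeuthen and Hicks \citep[see][]{Harsanyi}. The closest earlier result is that of \citet{AP}, who obtain Nash's variable-threat solution in repeated games with contracts from a reputational war of attrition. We borrow their idea of pairing an offer with an optimal threat. \citet{Wolitzky} derives worst-case guarantees from reputation in bargaining. Those arguments rest on beliefs about commitment types, whereas ours uses no prior, no discounting and no knowledge of the opponent's payoffs. In the learning literature, \citet{TDRH} adopt an egalitarian solution as a design target, and \citet{KF} study online learning in finite bargaining games. To our knowledge, no bargaining solution has previously been derived from regret bounds alone.

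\section{Model and Preliminaries}

\subsection{The Static Game Model}

Let $G$ be a two-player game with finite action sets $A_1,A_2$, profiles $A=A_1\times A_2$, and payoffs $u_i:A\to[0,1]$. We write $j$ for the opponent of $i$, write $U_i$ for expected utility, and let $\mathcal U=\{U(y):y\in\Delta(A)\}$ be the feasible set. Fix an integer $M\ge|A|$ and put $\delta=|A|/M$. For a finite set $B$, let $\Delta^M(B)$ be the set of distributions on $B$ whose probabilities are multiples of $1/M$. The elements of $X=\Delta^M(A)$ are called \emph{plans}.

\begin{definition}[Negotiation game]
Fix a finite sequence of proposers in which each player appears at least once. In each round of the \emph{negotiation game} $\Gamma$, the proposer offers a plan $x\in X$, and the other player accepts or rejects it. Acceptance ends the game with payoffs $U(x)$. If all offers are rejected, the players play $G$.
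\end{definition}

Let $S_i$ be the finite set of pure strategies of player $i$ in $\Gamma$, and let $N=\max_i|S_i|$. Every plan that gives both players at least their minmax payoffs in $G$ is a Nash equilibrium outcome of $\Gamma$. It is sustained by offering and accepting only that plan, and by minmaxing the first player to deviate if $G$ is reached.

\subsection{Preliminaries for Regret Bounds}

The game $\Gamma$ is played in epochs $k=1,2,\dots$. In epoch $k$, player $i$ chooses $\pi_i^k\in\Delta(S_i)$ and then observes $\pi_j^k$. This is the full-information model used, for example, by \citet{ACS}. A \emph{rule} maps past profiles to mixed strategies. It is \emph{uncoupled} if it does not depend on the opponent's payoffs. Player $i$'s \emph{long-run payoff} is $\liminf_{K\to\infty}\frac1K\sum_{k\le K}U_i(\pi^k)$.

For a map $\phi:S_i\to S_i$, let $\phi\pi_i$ be the image of $\pi_i$ under $\phi$. The \emph{swap regret} \citep{BM} of player $i$ on an interval $J$ of epochs is
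\[
\Reg_i(J)=\max_{\phi:S_i\to S_i}\ \sum_{k\in J}\bigl[U_i(\phi\pi_i^k,\pi_j^k)-U_i(\pi_i^k,\pi_j^k)\bigr].
\]
It is at most $|J|$, and it is subadditive when $J$ is split into subintervals.

Throughout, $R$ is a nondecreasing function with $R(k)/k\to0$, and $c_1,c_2$ are positive constants. By rescaling $R$, we normalize $c_1,c_2\ge1$.

\begin{definition}[Learner]
A rule of player $i$ is a \emph{$c_i$-learner} if, against every sequence of opposing strategies, $\Reg_i(J)\le c_iR(k)$ for every $k$ and every interval $J$ ending at $k$.
\end{definition}

Bounding regret on all intervals is known as adaptive regret \citep{HS}. It prevents a player from using past good fortune to excuse ignoring present evidence. The next proposition supplies our basic building block, which we call the \emph{base rule}.

\begin{proposition}\label{prop:base}
For a player with $m$ strategies and payoffs in $[0,1]$, there is an uncoupled rule whose swap regret is at most $m\sqrt k$ on every interval contained in its first $k$ epochs.
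\end{proposition}

The base rule combines the invariant-vector procedure of \citet{HM} with the truncation of \citet{Tammelin}. We include the standard proof in Appendix~\ref{app:base}.

\section{Learning Dynamics and the Value of Steering}

\subsection{Learning Dynamics}

We describe the rule of player $i$. It measures payoffs in units of the regret bound, so we write $W_i=U_i/c_i\in[0,1]$. The player tests a list of hypotheses, each of the form ``offering $x$, backed by the threat $s$, earns me $\theta$ per epoch.'' She starts with the most optimistic hypothesis and keeps the first one that is never rejected. The ingredients are as follows.

\begin{itemize}
\item A \emph{hypothesis} is a triple $(\theta,x,s)$ with $x\in X$, $s\in\Delta^M(A_i)$ and $\theta\le W_i(x)$. The \emph{aspiration} $\theta$ is either $W_i(x)$ or an element of $\{0,1/M,\dots,1\}$. There are finitely many hypotheses.

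\item Given a hypothesis, $E\subseteq S_i\times S_j$ is the set of strategy pairs on whose path player $i$ offers $x$ and player $j$ rejects it.

\item In the \emph{auxiliary game}, player $i$ has strategy set $S_i\times\{0,1\}$. Strategy $(\sigma,0)$ plays $\sigma$. Strategy $(\sigma,1)$ follows $\sigma$ until an offer of $x$ by player $i$ is rejected, and then \emph{holds out}: it rejects all offers, offers only $x$, and draws its action in $G$ from $s$. Each auxiliary strategy thus induces a mixed strategy of $\Gamma$, and $W_i,W_j$ also denote the resulting true payoffs.

\item The \emph{auxiliary payoff} credits holding out with the aspiration:
\[
\Wh\bigl((\sigma,m),\tau\bigr)=
\begin{cases}
\theta,&\text{if }m=1\text{ and }(\sigma,\tau)\in E,\\
W_i(\sigma,\tau),&\text{otherwise.}
\end{cases}
\]

\item The \emph{shortfall} is $g=\Wh-W_i\le1$. If the player uses the auxiliary mixed strategy $p^k$ in epoch $k$, we write $g^k=g(p^k,\pi_j^k)$.
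\end{itemize}

\begin{algorithm}[ht]
\KwIn{$u_i$, $c_i$, $R$, $M$. The current epoch is denoted by $k$.}
Set $k_0\leftarrow0$\;
\ForEach{hypothesis $(\theta,x,s)$, in nonincreasing order of $\theta$}{
\textbf{Rest:} play $\Gamma$ with a fresh copy of the base rule as long as $\delta R(k)<8k_0$\;
\textbf{Trial:} start a fresh copy of the base rule in the auxiliary game, and set $Z\leftarrow0$\;
\Repeat{$Z>(1-\delta/4)R(k)$}{
play the strategy induced by the base rule's choice $p^k$, and observe $\pi_j^k$\;
$Z\leftarrow\max\{0,\,Z+g^k\}$\;
}
reject the hypothesis, and let $k_0$ be the last epoch of this trial\;
}
Rest forever, playing $\Gamma$ with a fresh copy of the base rule\;
\caption{Steering by Hypothesis Testing}
\label{alg}
\end{algorithm}

The statistic $Z$ is the cumulative-sum statistic of \citet{Page}. After epoch $k$ it equals the largest total shortfall over the intervals of the current trial that end at $k$, including the empty interval. The rest phases let the regret allowance grow until the cost of earlier trials is negligible. The algorithm uses neither $u_j$ nor $c_j$.

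\subsection{Characterization of the Value}

Let $(s_1^*,s_2^*)$ be a mixed saddle point of the zero-sum game on $A$ in which player 1 receives $u_1/c_1-u_2/c_2$. We call these strategies \emph{optimal threats}, and define
\begin{equation}\label{eq:value}
d=U(s_1^*,s_2^*),\qquad f_i(t)=\frac{t-d_i}{c_i},\qquad
\lambda^*=\max_{p\in\mathcal U}\min_i f_i(p_i),\qquad V_i=d_i+c_i\lambda^*.
\end{equation}
Another saddle point would shift $f_1$ and $f_2$ by the same constant. Hence neither $V$ nor the set of maximizers depends on the choice. No point of $\mathcal U$ exceeds $V$ in both coordinates.

\begin{assumption}\label{as:R}
$R(k)\ge 40N\delta^{-2}\sqrt k$ for all $k$.
\end{assumption}

The assumption makes the regret needed for ordinary learning small relative to the allowance. It does not involve the payoffs, and it permits every rate $k^\alpha$ with $1/2\le\alpha<1$.

\begin{theorem}\label{thm:main}
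Suppose Assumption~\ref{as:R} holds. For every game $G$, every sequence of proposers in which both players appear, and each player $i$:
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg} is an uncoupled $c_i$-learner.
\item Against every $c_j$-learner, its long-run payoff is at least $V_i-3c_i\delta$.
\end{enumerate}
\end{theorem}

The proof uses the opponent's regret bound only along the realized path. Part (ii) therefore also holds against a randomized opponent, on the event that his regret stays within the bound.

In the \emph{learning game}, each player $i$ chooses a $c_i$-learner and receives her long-run payoff. Her choice may depend on both payoff functions. A pair of learners is an \emph{$\epsilon$-equilibrium} if neither player can gain more than $\epsilon$ by choosing another learner.

\begin{assumption}\label{as:generic}
Each $u_i$ has a unique maximizer in $A$.
\end{assumption}

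This assumption holds for generic games. For $\eta\ge0$, let $\omega(\eta)$ be the diameter, in the maximum norm, of the set $\mathcal U_\eta=\{p\in\mathcal U:\min_if_i(p_i)\ge\lambda^*-\eta\}$.

\begin{corollary}\label{cor:selection}
Suppose Assumptions~\ref{as:R} and~\ref{as:generic} hold. The maximum in \eqref{eq:value} is attained at a unique, Pareto-optimal point $P$, and $\omega(\eta)\to0$ as $\eta\to0$. Moreover:
\begin{enumerate}[(i)]
\item In every $\epsilon$-equilibrium of the learning game, all limit points of the average payoff vector are within $\omega(3\delta+\epsilon)$ of $P$.
\item The profile in which both players use Algorithm~\ref{alg} is an $\omega(3\delta)$-equilibrium, and all limit points of its average payoff vector are within $\omega(3\delta)$ of $P$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Neither $P$ nor $\omega$ depends on $M$, $R$ or the order of offers. By part (ii), a player who discovers her opponent's payoffs and rule can gain almost nothing from this knowledge, provided that she keeps her regret bound.

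A player can still gain from a larger bound. We have $V_j-(c_j/c_i)V_i=\val\bigl(u_j-(c_j/c_i)u_i\bigr)$, where $\val$ is the value of the zero-sum game in which $j$ maximizes. As $c_i/c_j\to\infty$, player $j$'s guarantee thus falls to his minmax payoff. This limit is the counterpart of the one-sided steering in \citet{YW}.

We revisit their two examples. Payoffs are shown before division by a common constant.

\paragraph{Example 1 (Cooperation Can Be Guaranteed):}
Consider the stag hunt
\[
\begin{array}{|c|c|c|}\hline
 & S & H\\\hline
S&(4,4)&(0,3)\\\hline
H&(3,0)&(3,3)\\\hline
\end{array}
\]
with $c_1=c_2$. The threat game has value zero by symmetry, so $V=P=(4,4)$. Each player can secure almost the cooperative payoff against every learner, including one designed to obstruct her.

\paragraph{Example 2 (Regret Bounds Divide the Surplus):}
Consider the battle of the sexes
\[
\begin{array}{|c|c|c|}\hline
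 & O & F\\\hline
O&(2,1)&(0,0)\\\hline
F&(0,0)&(1,2)\\\hline
\end{array}
\]
with $1/2\le c_1/c_2\le2$. The profile $(O,F)$ is a saddle point of the threat game, so $d=(0,0)$ and $V_i=P_i=3c_i/(c_1+c_2)$. In \citet{YW}, player 2 obtains $(1,2)$ by lowering $f_2$ by $0.1$. Here he needs a regret bound twice as large as his opponent's.

\subsection{Choosing the Regret Bound}

Write $P(c)$ for the point $P$. It depends only on $c_1/c_2$, so it is defined for all positive $c$. A loose bound helps against other learners but weakens a player's worst-case performance. We model this trade-off by the \emph{tuning game}, in which player $i$ chooses $c_i>0$ and receives $P_i(c)-\kappa c_i$. The constant $\kappa>0$ is the price of worst-case regret, which each player measures in her own utility.

We use the following standard fact \citep[see][and Section~8.5 of \citealp{Myerson}]{Nash}. Suppose that, for some positive weights $\alpha_1,\alpha_2$, a point $p\in\mathcal U$ maximizes $\alpha_1p_1+\alpha_2p_2$ over $\mathcal U$ and satisfies $\alpha_1p_1-\alpha_2p_2=\val(\alpha_1u_1-\alpha_2u_2)$. Then $p$ is Nash's solution of $G$ with variable threats.

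\begin{theorem}\label{thm:nash}
Suppose Assumption~\ref{as:generic} holds.
\begin{enumerate}[(i)]
\item In every pure equilibrium $c$ of the tuning game, $P(c)$ is Nash's solution with variable threats.
\item Suppose that each player has an action that forces the same payoff vector $d$, that some feasible point exceeds $d$ in both coordinates, and that each player's favorite profile gives the other player $j$ at most $d_j$. Then a pure equilibrium exists.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nash}. For fixed bounds the outcome is egalitarian in the units $u_i/c_i$. Competition in the bounds adjusts these units until the outcome is also utilitarian.

\subsection{Games without Offers and Games with More Players}

Learners and the learning game are defined in the same way for any finite stage game. The proofs for this subsection are in Appendix~\ref{app:scope}.

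\begin{proposition}\label{prop:plain}
Let $G$ be played without offers. Let $a^*$ be a pure Nash equilibrium and $\gamma\in(0,1]$, and suppose that
\[
\frac{\max_{a_i}u_i(a_i,a_j)-u_i(a_i^*,a_j)}{c_i}+\gamma\le\frac{u_j(a^*)-u_j(a_i^*,a_j)}{c_j}
\qquad\text{for all }a_j\ne a_j^*.
\]
If $R(k)\ge2|A_i|\sqrt k/\gamma$ for all $k$, then player $i$ has a $c_i$-learner that makes $a^*$ be played with limiting frequency one against every $c_j$-learner.
\end{proposition}

In Example 1 the condition holds for both players at the risk-dominant equilibrium $(H,H)$, since the two losses are $1$ and $3$. Without offers, neither player can guarantee more than $3$. Offers therefore cannot be dropped from Theorem~\ref{thm:main}.

In a \emph{unanimity game}, each of $n$ players names an element of a finite set $X$ or abstains. If all name $x$, player $i$ receives $u_i(x)\in[0,1]$. Otherwise she receives $d_i\in[0,1]$. Let $c_i\ge1$ and $F_i(x)=(u_i(x)-d_i)/c_i$.

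\begin{theorem}\label{thm:many}
Consider a unanimity game with $n\ge3$. Let $M$ be a positive integer, and suppose that $R(k)\ge4M(|X|+1)\sqrt k$ for all $k$.
\begin{enumerate}[(i)]
\item Every $x$ with $u(x)\ge d$ is the outcome of an exact equilibrium of the learning game.
\item There are uncoupled learners with the following property. Suppose that $\lambda^*=\min_iF_i(x^*)$ is at least $2/M$, and that $\min_iF_i(x)\le\lambda^*-2/M$ for all $x\ne x^*$. Then these learners form an exact equilibrium of the learning game, and they all name $x^*$ from some epoch on.
\end{enumerate}
\end{theorem}

The condition in (ii) holds for all large $M$ whenever the max-min element is unique and benefits every player.

\section{Proof of Theorem~\ref{thm:main}}

The proof has three steps. We first bound the regret of Algorithm~\ref{alg} against an arbitrary opponent. We then use the geometry of the feasible set to choose a hypothesis with aspiration close to $V_i/c_i$. Finally, we bound the shortfall under this hypothesis by the opponent's regret, which shows that no learner can make the test reject it.

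\subsection{Regret of the Learning Rule}

\begin{lemma}\label{lem:learner}
Algorithm~\ref{alg} is a $c_i$-learner.
\end{lemma}

\begin{proof}
Consider first an interval $J$ that lies within one trial and ends no later than epoch $k$. Fix $\phi:S_i\to S_i$. Given an auxiliary strategy, draw a pure strategy $\sigma'$ from the mixed strategy that it induces, and return $(\phi(\sigma'),0)$. This defines a randomized swap map $\widehat\phi$ of the auxiliary game. Since $\Wh=W_i$ on $S_i\times\{0\}$, in each epoch $t\in J$ we have
\[
W_i(\phi\pi_i^t,\pi_j^t)-W_i(\pi^t)=\bigl[\Wh(\widehat\phi p^t,\pi_j^t)-\Wh(p^t,\pi_j^t)\bigr]+g^t.
\]
A randomized swap map is a mixture of deterministic ones. The auxiliary game has at most $2N$ strategies and payoffs in $[0,1]$, so the bracketed terms sum to at most $2N\sqrt k$ by Proposition~\ref{prop:base}. The terms $g^t$ sum to at most the value of $Z$ at the end of $J$. The test had not rejected one epoch earlier, and $g\le1$, so this value is at most $(1-\delta/4)R(k)+1$. Hence
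\begin{equation}\label{eq:trial}
\Reg_i(J)/c_i\le 2N\sqrt k+(1-\delta/4)R(k)+1.
\end{equation}

Now let $J$ be any interval ending at $k$. Consider the last trial that began by epoch $k$. Let $k_0$ be the final epoch of the trial before it, or $0$ if there is none. The stopping condition of the rest phase gives $k_0\le\delta R(k)/8$. Split $J$ into its intersections with $[1,k_0]$, with the rest phase before the last trial, with that trial, and with the rest phase after it. Applying Proposition~\ref{prop:base} to the two rest phases and \eqref{eq:trial} to the trial, we obtain
\[
\frac{\Reg_i(J)}{c_i}\le\frac\delta8R(k)+4N\sqrt k+\Bigl(1-\frac\delta4\Bigr)R(k)+1
\le\Bigl(1-\frac\delta8\Bigr)R(k)+5N\sqrt k.
\]
The right-hand side is at most $R(k)$ by Assumption~\ref{as:R}.
\end{proof}

\subsection{A Hypothesis Close to the Value}

Write $v_i=V_i/c_i$ and $v_j=V_j/c_j$. If $v_i\le3\delta$, part (ii) of the theorem holds because payoffs are nonnegative. We therefore assume $v_i>3\delta$.

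\begin{lemma}\label{lem:hypothesis}
There are a hypothesis $(\theta,x,s)$ with $\theta\ge v_i-3\delta$ and a number $\Lambda\in[0,1/(2\delta)]$ such that
\begin{align}
W_j(y)-W_j(x)&\le\Lambda\bigl(\theta-W_i(y)\bigr)&&\text{for all }y\in\Delta(A),\label{eq:support}\\
(1+\delta)\bigl(\theta-W_i(s,a_j)\bigr)&\le W_j(x)-W_j(s,a_j)&&\text{for all }a_j\in A_j.\label{eq:race}
\end{align}
\end{lemma}

\begin{proof}
Put $t=v_i-2\delta$. We first find $x$, $\theta\in[t-\delta,t]$ and $\Lambda\ge0$ satisfying \eqref{eq:support}. Let $\bar a\in A$ maximize $W_j$, with ties broken in favor of player $i$.

\emph{Case 1: $W_i(\bar a)\ge t$.} Take $x=\bar a$ and $\Lambda=0$. Let $\theta$ be a multiple of $1/M$ in $[t-\delta,t]$. One exists because $\delta\ge1/M$, and it satisfies $0\le\theta\le W_i(x)$. Inequality \eqref{eq:support} holds because $x$ maximizes $W_j$.

\emph{Case 2: $W_i(\bar a)<t$.} The Pareto frontier of the polygon $\{(W_i(y),W_j(y)):y\in\Delta(A)\}$ is a broken line whose vertices are payoffs of pure profiles. Along it, $W_i$ runs from $W_i(\bar a)<t$ to $\max W_i\ge v_i>t$. So it has an edge joining the payoffs of profiles $a,a'$ with $W_i(a)\le t<W_i(a')$. Let $-\Lambda\le0$ be the slope of this edge. Among the plans $(1-\frac qM)a+\frac qMa'$ with $q=0,\dots,M$, let $x$ be the last one with $W_i(x)\le t$. Put $\theta=W_i(x)\in[t-1/M,t]$. The line through the edge supports the polygon, which is \eqref{eq:support}.

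In both cases, apply \eqref{eq:support} to a lottery $y^*$ that attains the maximum in \eqref{eq:value}. We have $W_i(y^*)\ge v_i\ge\theta+2\delta$ and $W_j(y^*)\ge v_j$, so $W_j(x)-W_j(y^*)\ge2\delta\Lambda$. This gives $\Lambda\le1/(2\delta)$ and $W_j(x)\ge v_j$.

The optimal threat satisfies $(W_i-W_j)(s_i^*,a_j)\ge d_i/c_i-d_j/c_j=v_i-v_j$ for all $a_j$. Choose $s\in\Delta^M(A_i)$ with $\|s-s_i^*\|_1\le|A_i|/M\le\delta$. Since $|W_i-W_j|\le1$,
\[
\bigl[W_j(x)-W_j(s,a_j)\bigr]-\bigl[\theta-W_i(s,a_j)\bigr]\ge v_j-(v_i-2\delta)+(v_i-v_j-\delta)=\delta.
\]
Together with $\theta-W_i(s,a_j)\le1$, this implies \eqref{eq:race}.
\end{proof}

Inequality \eqref{eq:race} says that a conflict costs the opponent more than it costs player $i$. Inequality \eqref{eq:support} limits what he can recover when she does not hold out.

\subsection{Shortfall and the Opponent's Regret}

\begin{lemma}\label{lem:never}
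Against a $c_j$-learner, a trial of the hypothesis in Lemma~\ref{lem:hypothesis} never ends, whatever the epoch in which it starts.
\end{lemma}

\begin{proof}
Let $\phi:S_j\to S_j$ modify a strategy so that it accepts every offer of $x$, leaving all its other decisions unchanged. For an auxiliary strategy $(\sigma,m)$ and a strategy $\tau\in S_j$, define
\[
e=W_j\bigl((\sigma,m),\phi(\tau)\bigr)-W_j\bigl((\sigma,m),\tau\bigr),\qquad
r=\Wh\bigl((\sigma,1),\tau\bigr)-\Wh\bigl((\sigma,m),\tau\bigr).
\]
Thus $e$ is player $j$'s regret for rejecting $x$, and $r$ is player $i$'s auxiliary regret for not holding out. We claim that
\begin{equation}\label{eq:key}
(1+\delta)\,g\le e+\Lambda r\qquad\text{at every pair }\bigl((\sigma,m),\tau\bigr).
\end{equation}

If $(\sigma,\tau)\notin E$, then neither holding out nor $\phi$ changes the path of play, so $g=e=r=0$.

If $(\sigma,\tau)\in E$, then play against $\phi(\tau)$ follows the same path up to player $i$'s first offer of $x$, and ends there with $x$. Let $y\in\Delta(A)$ be the outcome against $\tau$, so that $e=W_j(x)-W_j(y)$. There are three possibilities.
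\begin{itemize}
\item Suppose $m=0$. Then $g=0$ and $r=\theta-W_i(y)$, so \eqref{eq:key} is \eqref{eq:support}.
\item Suppose $m=1$ and a later offer is accepted. Player $i$ is holding out, so $y=x$. Hence $e=r=0$ and $g=\theta-W_i(x)\le0$.
\item Suppose $m=1$ and $G$ is reached. Player $j$'s action $a_j$ is determined by $\tau$ and the history of offers, so $y=(s,a_j)$. Hence $r=0$ and $g=\theta-W_i(s,a_j)$, and \eqref{eq:key} is \eqref{eq:race}.
\end{itemize}
This proves \eqref{eq:key}, which extends to mixed strategies by taking expectations.

Sum \eqref{eq:key} over an interval $J$ of the trial that ends at $k$. The terms $e$ sum to at most $\Reg_j(J)/c_j\le R(k)$. The terms $r$ sum to the auxiliary regret for the swap $(\sigma,m)\mapsto(\sigma,1)$, which is at most $2N\sqrt k$. By Assumption~\ref{as:R} and $\delta\le1$,
\[
(1+\delta)\sum_{t\in J}g^t\le R(k)+\frac{N\sqrt k}{\delta}\le\Bigl(1+\frac\delta2\Bigr)R(k)\le(1+\delta)\Bigl(1-\frac\delta4\Bigr)R(k).
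\]
Thus $Z\le(1-\delta/4)R(k)$ after every epoch $k$ of the trial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:learner}. For part (ii), note that the rest phase before each trial is finite because $R(k)\to\infty$. Hypotheses are tried in nonincreasing order of aspiration. By Lemmas~\ref{lem:hypothesis} and~\ref{lem:never}, from some epoch $k_1$ on the algorithm remains in the trial of a hypothesis $(\theta,x,s)$ with $\theta\ge v_i-3\delta$.

Let $\sigma^*\in S_i$ reject all offers and offer only $x$. Player $i$ is the proposer in at least one round. So against any $\tau$, either her first offer of $x$ is accepted or $(\sigma^*,\tau)\in E$. In both cases $\Wh((\sigma^*,1),\tau)\ge\theta$. Applying Proposition~\ref{prop:base} to the constant swap onto $(\sigma^*,1)$ gives
\[
\sum_{t=k_1}^{K}\Wh(p^t,\pi_j^t)\ge(K-k_1+1)\,\theta-2N\sqrt K.
\]
Since the test never rejects, $\sum_{t=k_1}^Kg^t\le R(K)$. Subtracting, and using $R(K)/K\to0$, we conclude that
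\[
\liminf_{K\to\infty}\frac1K\sum_{t\le K}W_i(\pi^t)\ge\theta\ge v_i-3\delta.
\]
Multiplying by $c_i$ completes the proof.
\end{proof}

\begin{remark}
Regret bounds on all intervals are needed only for the uncoupled search. Suppose that the bounds are imposed only on the intervals $[1,k]$, as for ordinary swap regret. A player who knows the game can run just the trial of Lemma~\ref{lem:hypothesis} from epoch $1$, with $Z$ replaced by $\sum_{t\le k}g^t$, and use the base rule if the test rejects. The proofs above then apply with $J=[1,k]$. So the guarantees $V_i-3c_i\delta$ and Corollary~\ref{cor:selection}(i) also hold for this larger class of learners.
\end{remark}

\section{Concluding Remarks}

When two negotiating learners are free to choose their rules, each can defend a payoff, and the two guarantees leave no room for a joint improvement. The max-min form of selection found by \citet{YW} thus reappears when both players steer. Its weights are the regret bounds and its origin is the optimal threat point. When the bounds are themselves chosen, it becomes Nash's solution in every pure equilibrium.

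Several questions remain open. Our search over hypotheses is slow, and we have not sought good convergence times or constants. We assume that mixed strategies are observed and that an accepted offer binds for one epoch. We do not know whether the same value arises with non-binding offers in long epochs, or with external regret in place of swap regret. For games without offers, Proposition~\ref{prop:plain} gives only a sufficient condition for defending an equilibrium, and the exact guarantees are unknown.

\appendix

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

Let $h^k(\sigma)\in[0,1]$ be the payoff of strategy $\sigma$ in epoch $k$. The rule maintains a nonnegative $m\times m$ matrix $Q^k$, starting from $Q^0=0$. In epoch $k$ it plays a stationary distribution $p^k$ of the continuous-time Markov chain with rates $Q^{k-1}$. That is,
\[
p^k(\sigma)\sum_{\sigma'}Q^{k-1}(\sigma,\sigma')=\sum_{\sigma'}p^k(\sigma')Q^{k-1}(\sigma',\sigma)\qquad\text{for all }\sigma.
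\]
It then sets $\rho^k(\sigma,\sigma')=p^k(\sigma)[h^k(\sigma')-h^k(\sigma)]$ and $Q^k=\max\{0,Q^{k-1}+\rho^k\}$, entry by entry.

Stationarity gives $\langle Q^{k-1},\rho^k\rangle=0$. In the Euclidean norm, $\|\rho^k\|^2\le m$, and so $\|Q^k\|^2\le\|Q^{k-1}\|^2+m\le mk$. By induction, $\sum_{t\in J}\rho^t\le Q^k$ entrywise for every interval $J$ ending at $k$. The regret on $J$ for a swap map $\phi$ is therefore at most
\[
\sum_\sigma Q^k(\sigma,\phi(\sigma))\le\sqrt m\,\|Q^k\|\le m\sqrt k.
\]
The bound increases with $k$, so it also covers intervals that end earlier. \hfill$\square$

\section{Proof of Corollary~\ref{cor:selection}}\label{app:cor}

The maximizers in \eqref{eq:value} form the set $\mathcal U_0=\{p\in\mathcal U:p\ge V\}$. Suppose it contains a point $p\ne V$, say with $p_j>V_j$. Then no feasible point gives player $i$ more than $V_i$, since mixing a little of such a point into $p$ would exceed $V$ in both coordinates. Every maximizer thus maximizes player $i$'s payoff, and by Assumption~\ref{as:generic} only one point does so. In either case $\mathcal U_0$ is a single point $P$. Any point that Pareto dominated $P$ would also lie in $\mathcal U_0$, so $P$ is Pareto optimal. The compact sets $\mathcal U_\eta$ decrease to $\{P\}$, so $\omega(\eta)\to0$.

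(i) Each player can deviate to Algorithm~\ref{alg}, so her long-run payoff in an $\epsilon$-equilibrium is at least $V_i-3c_i\delta-\epsilon$. Since $c_i\ge1$, every limit point of the average payoff vector lies in $\mathcal U_{3\delta+\epsilon}$, which also contains $P$.

(ii) If both players use Algorithm~\ref{alg}, all limit points lie in $\mathcal U_{3\delta}$. In particular, player $i$'s long-run payoff equals $q_i$ for some $q\in\mathcal U_{3\delta}$. Let her deviate to another $c_i$-learner, and let $p$ be a limit point of the new average payoff vector. Player $j$'s guarantee gives $f_j(p_j)\ge\lambda^*-3\delta$. If $p_i>q_i$, then $p\in\mathcal U_{3\delta}$, and hence $p_i-q_i\le\omega(3\delta)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

Let $D(c)=\val(u_1/c_1-u_2/c_2)$, which is continuous in $c$. The point $P(c)$ is the unique maximizer over $\mathcal U$ of $\min\{p_1/c_1-D(c),\,p_2/c_2\}$. It is therefore continuous in $c$, and it is Pareto optimal.

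We use the following observation. If the two terms of the minimum differ at $P(c)$, then by convexity $P(c)$ is the favorite payoff vector of the player with the smaller term. The strict inequality persists under small changes in $c$, so $P$ is then locally constant.

(i) Let $c$ be an equilibrium and $P=P(c)$. For $t>1$, put $P^t=P(tc_1,c_2)=P(c_1,c_2/t)$. Neither the deviation to $tc_1$ nor the deviation to $c_2/t$ is profitable, so
\[
\frac{P_1^t-P_1}{c_1}\le\kappa(t-1),\qquad\frac{P_2-P_2^t}{c_2}\ge\frac{\kappa(t-1)}t>0.
\]
Thus $P$ is not locally constant, and the observation gives $P_1/c_1-P_2/c_2=D(c)$.

Pareto optimality gives $P_1^t>P_1$. For $t$ close to $1$, the point $P^t$ lies on the segment of the Pareto frontier that leaves $P$ in player 1's favor. In the coordinates $(p_1/c_1,p_2/c_2)$, the two inequalities show that this segment has slope at most $-1/t$. Letting $t\downarrow1$, we see that $p_1/c_1+p_2/c_2$ does not increase along it. Exchanging the players gives the same conclusion on the other side of $P$. The frontier is concave, so $P$ maximizes $p_1/c_1+p_2/c_2$ over $\mathcal U$. It is therefore Nash's solution, with weights $\alpha_i=1/c_i$.

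(ii) The two actions that force $d$ form a saddle point for every $c$, and $\lambda^*>0$. The point $P(c)$ exceeds $d$ in both coordinates, so it is neither player's favorite. By the observation, $f_1(P_1(c))=f_2(P_2(c))$ for every $c$.

Let $p^*$ maximize $(p_1-d_1)(p_2-d_2)$ over the feasible points $p\ge d$. Put $b_i=p_i^*-d_i>0$ and $c_i=b_i/(2\kappa)$. The first-order condition at $p^*$ is
\[
\frac{p_1-d_1}{b_1}+\frac{p_2-d_2}{b_2}\le2\qquad\text{for all }p\in\mathcal U.
\]
Hence $P(c)=p^*$, and player $i$ receives $d_i+b_i/2$ in the tuning game. If she deviates to $tc_i$ with $t>0$, the new point $p$ satisfies $(p_i-d_i)/b_i=t\,(p_j-d_j)/b_j$. Therefore $(p_i-d_i)/b_i\le2t/(1+t)\le(1+t)/2$. Her payoff $p_i-tb_i/2$ is then at most $d_i+b_i/2$. \hfill$\square$

\section{Proofs of Proposition~\ref{prop:plain} and Theorem~\ref{thm:many}}\label{app:scope}

Both proofs use a safeguard that turns any prescribed behavior into a learner.

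\begin{lemma}\label{lem:guard}
Let player $i$ have $m$ strategies, let $\gamma\in(0,1]$, and suppose $R(k)\ge2m\sqrt k/\gamma$ for all $k$. Modify any rule so that it switches permanently to the base rule after the first epoch $k$ at which some interval $J$ ending at $k$ has $\Reg_i(J)>(1-\gamma)c_iR(k)$. The modified rule is a $c_i$-learner.
\end{lemma}

\begin{proof}
Split an interval ending at $k$ into the epochs before the one that triggers the switch, that epoch, and the epochs after it. The regret is at most $(1-\gamma)c_iR(k)+1+m\sqrt k\le c_iR(k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Player $i$ plays $a_i^*$, subject to the safeguard. Put
\[
\ell(a_j)=\max_{a_i}W_i(a_i,a_j)-W_i(a_i^*,a_j),\qquad e(a_j)=W_j(a^*)-W_j(a_i^*,a_j).
\]
Both functions vanish at $a_j^*$. At every other action, $\gamma\le e\le1$ and $\ell\le e-\gamma\le(1-\gamma)e$. As long as she plays $a_i^*$, on every interval $J$ ending at $k$ we have
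\[
\Reg_i(J)/c_i\le(1-\gamma)\sum_{t\in J}e(\pi_j^t)\le(1-\gamma)\Reg_j(J)/c_j\le(1-\gamma)R(k).
\]
So the safeguard never acts. Taking $J=[1,k]$ gives $\gamma\sum_{t\le k}(1-\pi_j^t(a_j^*))\le R(k)=o(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
All rules below carry the safeguard with $\gamma=1/(2M)$, so they are learners. We consider play in which at most one player deviates to another learner, and call the remaining players \emph{conforming}. Since $n\ge3$, each conforming player has a conforming opponent. If that opponent names $x$ or abstains, no agreement other than $x$ is possible. Naming $x$ is then a best reply for a player with $F_i(x)\ge0$.

(i) Everyone names $x$ in every epoch. Conforming players have no regret, so their safeguards never act. A deviator $i$ receives at most $\max\{u_i(x),d_i\}=u_i(x)$.

(ii) \emph{The rules.} List the pairs $(\lambda,x)\in\{1/M,\dots,1\}\times X$ in a fixed order with $\lambda$ nonincreasing. Assign a block of epochs to each pair in turn. If the previous block ended at $k_0$ (initially $0$), the next block starts at the first epoch $k>k_0$ with $R(k)\ge4Mk_0$. It ends at the first epoch $k$ at which its length $L$ satisfies $L\lambda>R(k)$. Such an epoch exists because $R(k)=o(k)$. The schedule does not depend on payoffs.

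Outside the blocks, players abstain. In the block of $(\lambda,x)$, player $i$ names $x$ if $F_i(x)>\lambda-1/M$, and abstains otherwise. As soon as all players name $x$ with positive probability in one epoch of this block, $x$ is \emph{adopted}. The schedule then stops, and everyone names $x$ forever. These rules are uncoupled.

\emph{The safeguards of conforming players never act.} A conforming player names $x$ only if $F_i(x)>0$. She therefore incurs regret only when she abstains during a block. In units of $c_i$, this regret is at most $\lambda-1/M\le(1-1/M)\lambda$ per epoch. If epoch $k$ is the $L$-th epoch of the block, then $(L-1)\lambda\le R(k)$. Her regret on any interval ending at $k$ is thus at most
\[
k_0+\Bigl(1-\frac1M\Bigr)R(k)+1\le\Bigl(1-\frac3{4M}\Bigr)R(k)+1\le\Bigl(1-\frac1{2M}\Bigr)R(k)
\]
in these units, where the last step uses $R(k)\ge4M$. The bound persists between blocks and after adoption, because $R$ is nondecreasing.

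\emph{No deviation is profitable.} Let $\lambda_0$ be the largest multiple of $1/M$ that is at most $\lambda^*$. If the block of $(\lambda_0,x^*)$ is reached, all conforming players name $x^*$ in it. A deviator $i$ who never named $x^*$ in this block would have regret $c_iLF_i(x^*)\ge c_iL\lambda_0>c_iR(k)$ at its last epoch $k$. This is impossible for a learner.

Hence some $x$ is adopted in a block with $\lambda\ge\lambda_0$. Every conforming player $j$ has $F_j(x)>\lambda_0-1/M>\lambda^*-2/M$. If nobody deviates, the assumption on $x^*$ forces $x=x^*$. If player $i$ deviates and $x\ne x^*$, the same assumption forces $F_i(x)\le\lambda^*-2/M<F_i(x^*)$. In every case her long-run payoff is at most $\max\{u_i(x),d_i\}\le u_i(x^*)$.
\end{proof}

\end{document}
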